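# Free energy landscapes with finitely many replicas in spherical spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subag's replicated free energy on a band converges to the TAP correction, uniformly in the center $m$, as the number $n$ of replicas grows. We determine its accuracy for large fixed $n$, after $N\to\infty$. We consider spherical mixtures with an interaction of degree at least three and centers with $\|m\|^2=Nq$, $0<q<1$, where either the mixture is even or $q\ge1/3$.

For orthogonal replicas the error is an explicit multiple of $\|\nabla_\perp H_N(m)\|/\sqrt{Nn}$, up to $O(\log n/n)$. The maximal fluctuation is therefore of order exactly $n^{-1/2}$. Placing the replicas at the vertices of a regular simplex removes the gradient term. If the model on the band breaks replica symmetry, the maximal fluctuation for the simplex is $(1+o(1))\log n/(2\lambda n)$, and no overlap constraint within bounded Frobenius distance of orthogonality does better. Here $\lambda$ is the mass at zero of the Parisi measure of the band. At the level $q$ of an ancestor state, it equals $\mu_\beta([0,q])$, where $\mu_\beta$ is the Parisi measure of the original model. At the largest multi-samplable overlap, under the strict Plefka condition, the logarithm is absent.

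## 1. Introduction

Thouless, Anderson and Palmer [20] proposed to describe a mean-field spin glass by a function of the magnetization $m$, namely the energy at $m$ plus a deterministic correction. For spherical models, Subag [16] gave this correction a geometric meaning. He placed $n$ orthogonal replicas on the band centered at $m$ and proved that their free energy per replica becomes deterministic as $n\to\infty$, at all centers simultaneously. From this uniform concentration he derived the generalized TAP representation and the maximality of the energy along the ultrametric tree. The same principle underlies the Ising theory of Chen, Panchenko and Subag [5] and the proof of the spherical Parisi formula by Huang and Sellke [9]. See [17] for a survey and [2, 14] for recent work on large deviations of the resulting landscape.

In this paper we ask how far uniform concentration can be improved. Tracking the constants in [16, Section 3] bounds the maximal fluctuation by $O(\sqrt{\log n/n})$. Two footnotes of [16] point out that one replica is not enough, because the gradient at $m$ acts as an external field. We know of no earlier lower bound in terms of $n$.

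We first compute the effect of this field and show that it can be cancelled by changing the overlaps between replicas by $O(1/n)$. One might then hope that finitely many replicas suffice. Our main result is a second obstruction, which is present whenever the model on the band breaks replica symmetry. Under a positivity condition on the mixture we determine its size, including the leading constant.

### 1.1. The model and the replicated free energy

Let $\nu(t)=\sum_{p\ge1}\gamma_p^2t^p$ have radius of convergence greater than one. **Throughout, we assume that $\gamma_p>0$ for some $p\ge3$.** Let $H_N$ be the centered Gaussian process on the ball of radius $\sqrt N$ in $\mathbb R^N$ with covariance $N\nu(R(\sigma,\sigma'))$, where $R(\sigma,\sigma')=\sigma\cdot\sigma'/N$. Fix $\beta>0$ and $q\in(0,1)$. The mixture of the band is
$$\nu_q(t)=\nu(q+(1-q)t)-\nu(q)-(1-q)\nu'(q)t .$$
Write $F_\beta(q)$ for its limiting free energy at inverse temperature $\beta$. The TAP correction is
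$$F_{\rm TAP}(q)=\tfrac12\log(1-q)+F_\beta(q).$$

The landscape of [16] is
$$\frac1{Nn}\log\int\exp\Big\{\beta\sum_{i\le n}\big(H_N(\sigma_i)-H_N(m)\big)\Big\}\,d\sigma_1\cdots d\sigma_n. \tag{1.1}$$
Here $d\sigma_i$ is the uniform probability measure on the sphere. The integral is restricted to tuples for which all $R(\sigma_i,m)$ and all $R(\sigma_i,\sigma_j)$, $i\ne j$, are within small tolerances of $R(m,m)$. Propositions 1 and 4 of [16] give the following.

**Uniform concentration.** *Suppose $n\to\infty$ and the tolerances tend to zero, sufficiently slowly with $N$. Then for every $s<1$, (1.1) converges in probability to $F_{\rm TAP}(\|m\|^2/N)$, uniformly over $\|m\|^2\le Ns$.*

We keep $n$ fixed and allow other overlaps. From now on $m$ ranges over $\|m\|^2=Nq$. For $K\ge2$, let $\mathcal Q_n(K)$ be the set of positive semidefinite $n\times n$ matrices $Q$ with unit diagonal and $\sum_{i\ne j}Q_{ij}^2\le K$. Consider the tuples with
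$$R(\sigma_i,m)=q,\qquad R(\sigma_i,\sigma_j)=q+(1-q)Q_{ij}.$$
Let $\pi_{m,Q}$ be the probability measure on them that is invariant under rotations fixing $m$, and put
$$\widetilde F(m,Q)=\frac12\log(1-q)+\frac1{Nn}\log\int\exp\Big\{\beta\sum_{i\le n}\big(H_N(\sigma_i)-H_N(m)\big)\Big\}\,d\pi_{m,Q}.$$
By the Lipschitz continuity of $H_N$, the difference between $\widetilde F(m,I)$ and (1.1) vanishes uniformly in $m$ when $N\to\infty$ and then the tolerances tend to zero. The class $\mathcal Q_n(K)$ also contains the matrix $Q^\triangle$ with off-diagonal entries $-1/(n-1)$. For this matrix the replicas form a regular simplex with barycenter $m$.

Set $\eta=\beta^2\nu_q$. The Parisi formula [18, 4] states that
$$F_\beta(q)=\min_x\frac12\Big(\int_0^1x\,\eta'\,dt+\int_0^{\hat q}\frac{dt}{\hat x(t)}+\log(1-\hat q)\Big),\qquad \hat x(t)=\int_t^1x. \tag{1.2}$$
The minimum is over distribution functions on $[0,1]$ with $x(\hat q)=1$ for some $\hat q<1$. Denote the minimizer by $x^q$. By [18, Proposition 2.1], its measure is supported on the set $\mathcal S^q$ of maximizers of
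$$\phi^q(s)=\eta(s)-\int_0^s\!\int_0^t\hat x^q(u)^{-2}\,du\,dt.$$
Also $0\in\mathcal S^q$, by [16, Section 6.2]. Define
$$\lambda=x^q(0).$$
We check in Section 2 that $\lambda>0$. Our results refer to two conditions.

- **(B)** The set $\mathcal S^q$ contains a positive point.
- **(P)** The function $\nu_q$ is nonnegative on $[-1,1]$.

Condition (B) holds whenever the band model breaks replica symmetry, that is, whenever $\lambda<1$. Condition (P) holds for even mixtures by convexity. It also holds for every mixture when $q\ge1/3$, because then $q+(1-q)t\ge-q$, and $s^p\ge q^p+pq^{p-1}(s-q)$ for $s\ge-q$.

### 1.2. The size of the fluctuations

Let $\nabla_\perp H_N(m)$ be the component of the gradient orthogonal to $m$, and set
$$\omega(m)=\beta\sqrt{\frac{1-q}N}\,\|\nabla_\perp H_N(m)\|,\qquad L(Q)=\Big(\sum_{i,j}Q_{ij}\Big)^{1/2}.$$
For non-random $m$, $\omega(m)$ converges in probability to $\omega_0=\beta\sqrt{(1-q)\nu'(q)}$. The free energy of a spherical spin in a field of strength $t\ge0$ is
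$$\psi(t)=\max_{|s|<1}\big\{ts+\tfrac12\log(1-s^2)\big\}=t-\tfrac12\log(1+t)+O(1).$$
Define the remainder $\mathcal R$ by
$$\widetilde F(m,Q)=F_{\rm TAP}(q)+\frac1n\,\psi\big(L(Q)\,\omega(m)\big)+\frac1n\,\mathcal R(m,Q). \tag{1.3}$$
Below, "w.h.p." means with probability tending to one as $N\to\infty$, all other parameters being fixed. Constants may depend on $\nu,\beta,q$ and $K$.

**Theorem 1.** *Assume that (P) holds or that $\lambda=1$. There is a constant $C$ such that for every $n\ge2$, $Q\in\mathcal Q_n(K)$, $r\in[n^{-1/2},2]$ and non-random center $m_0$, w.h.p.*
$$\min_m\mathcal R(m,Q)\ge-C,\qquad \max_{\|m-m_0\|\le r\sqrt N}\mathcal R(m,Q)\le\frac1{2\lambda}\log(nr^2)+C. \tag{1.4}$$
*If in addition (B) holds, then for every $\varepsilon>0$, with $C$ depending also on $\varepsilon$, w.h.p.*
$$\max_{\|m-m_0\|\le r\sqrt N}\mathcal R(m,Q)\ge\Big(\frac1{2\lambda}-\varepsilon\Big)\log(nr^2)-C. \tag{1.5}$$

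The choice $r=2$ covers all centers. Consider now the maximal fluctuation
$$\mathcal D(Q)=\max_m\big|\widetilde F(m,Q)-\mathbb E\widetilde F(m,Q)\big|.$$

**Corollary 2 (Orthogonal replicas).** *Assume (P). For every $n\ge2$, w.h.p.*
$$\max_m\Big|\widetilde F(m,I)-F_{\rm TAP}(q)-\frac{\omega(m)}{\sqrt n}\Big|\le\frac{C\log n}n,\qquad \frac{\omega_0}{\sqrt n}-\frac{C\log n}n\le\mathcal D(I)\le\frac C{\sqrt n}.$$

**Corollary 3 (The optimal rate).** *Assume (P) and (B), and let $\varepsilon>0$. For $n\ge n_0(K,\varepsilon)$ and every $Q\in\mathcal Q_n(K)$, w.h.p.*
$$\mathcal D(Q)\ge\Big(\frac1{2\lambda}-\varepsilon\Big)\frac{\log n}n,\qquad\text{while}\qquad \mathcal D(Q^\triangle)\le\frac{\log n}{2\lambda n}+\frac Cn .$$

The main step is a construction that does not need (P). Define $\overline F(m)$ as $\widetilde F(m,I)$, but with the linear term $\nabla H_N(m)\cdot(\sigma_i-m)$ also subtracted from $H_N(\sigma_i)$. At a non-random center, $\overline F(m)\to F_{\rm TAP}(q)$ for every $n$ [16, Section 2]. Nevertheless, there are heavier bands close to every center.

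**Theorem 4.** *Assume (B) and let $\varepsilon>0$. There is a constant $C$ such that for every $n\ge2$ and $r\in[n^{-1/2},2]$, w.h.p., simultaneously for all centers $m_0$,*
$$\max_{\|m-m_0\|\le r\sqrt N}n\big(\overline F(m)-F_{\rm TAP}(q)\big)\ge\Big(\frac1{2\lambda}-\varepsilon\Big)\log(nr^2)-C .$$

### 1.3. Ancestor states and pure states

Let $\mu_\beta$ be the Parisi measure of $\nu$, and let $q_P$ be the top of its support. If $q\in\operatorname{supp}\mu_\beta$, then $x^q(t)=\mu_\beta([0,q+(1-q)t])$ by [16, Proposition 11]. If moreover $q<q_P$, so that $q$ is the level of an ancestor state, then (B) holds. Under (P), Corollary 3 becomes
$$\mathcal D(Q^\triangle)=\frac{1+o_n(1)}{2\,\mu_\beta([0,q])}\cdot\frac{\log n}n .$$
Thus the maximal fluctuation determines the Parisi distribution function at $q$, with no genericity assumption.

The top level behaves differently. Recall that an overlap $t$ is *multi-samplable* if, for every $k$ and every tolerance, the expected Gibbs probability that $k$ samples have all their overlaps near $t$ is not exponentially small. If $q$ is the largest multi-samplable overlap of $\nu$, then $0$ is the only multi-samplable overlap of $\nu_q$ [16, Section 5].

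**Theorem 5.** *Suppose that $0$ is the only multi-samplable overlap of $\nu_q$, and that the strict Plefka condition $\beta^2\nu''(q)(1-q)^2<1$ holds. There is a constant $C$ such that for every $n\ge2$ and $Q\in\mathcal Q_n(K)$, w.h.p. $\max_m|\mathcal R(m,Q)|\le C$. In particular, $\mathcal D(Q^\triangle)=O(1/n)$.*

We do not treat constraints outside the classes $\mathcal Q_n(K)$, and we do not determine the exact rate when $\mathcal S^q=\{0\}$ and Plefka's condition holds with equality.

### Remarks on the proofs

The upper bound balances two exponents. At a fixed center, raising the total free energy of the replicas by $y$ has probability at most about $\exp(-\lambda Ny)$. The landscape needs to be resolved only at relative distance $n^{-1/2}$, which leaves about $n^{N/2}$ centers. The first estimate is Guerra's bound [8], in a form that combines Talagrand's version for fractional moments [19] with the version for coupled copies in [12].

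For the lower bound we add replicas one at a time, moving the previous ones slightly at each step. The $k$-th step gains $1/(2\lambda k)$, up to a factor arbitrarily close to one, and the logarithm is a harmonic sum. The use of fresh orthogonal directions comes from [15, 16]. We also need a Kac–Rice estimate at the ground state, in the spirit of [7, 9].

## 2. Notation and uniform lower bounds

We rescale to the unit ball. Put $\xi=\beta^2\nu$ and $h(\sigma)=\beta H_N(\sqrt N\sigma)/N$. Centers now satisfy $|m|^2=q$, and $\omega(m)=\sqrt{1-q}\,|\nabla_\perp h(m)|$. Unless we say otherwise, constants do not depend on $N,n,k$ or $r$, and $o(1)$ refers to $N\to\infty$.

W.h.p., $h$ and its first three derivatives, evaluated on unit vectors, are bounded by a constant on the unit ball [1, Appendix C]. All Taylor expansions and Lipschitz estimates below are made on this event.

Define
$$h_p(v)=h(p+v)-h(p)-\nabla h(p)\cdot v .$$
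If $v,v'$ are orthogonal to $p,p'$, then $h(p+v)$ and $h(p'+v')$ have covariance $\xi(p\cdot p'+v\cdot v')/N$. In such directions, Taylor terms of different degrees are therefore independent. The terms of degree $j$ at $p$ and $p'$ have covariance
$$\frac{\xi^{(j)}(p\cdot p')}{j!\,N}\,(v\cdot v')^j. \tag{2.1}$$
In particular, $f_m(v)=h_m(\sqrt{1-q}\,v)$ has covariance $\eta(v\cdot v')/N$ on the unit sphere of $m^\perp$. If $v^-,v,v^+$ are equally spaced on a great circle of that sphere, then
$$f_m(v^+)+f_m(v^-)\ge2f_m(v)-C|v^+-v|^2. \tag{2.2}$$
Our basic quantity is
$$Y(m,Q)=\frac1N\log\int\exp\Big\{N\sum_{i\le n}f_m(v_i)\Big\}\,dv-nF_\beta(q),$$
where $dv$ is the invariant probability measure on tuples in $m^\perp$ with Gram matrix $Q$. Note that $Y(m,I)=n(\overline F(m)-F_{\rm TAP}(q))$.

A *frame* is an orthonormal tuple. Let $e$ be a uniform frame in a subspace of bounded codimension, and let $u$ be a given frame in that subspace. The matrix $a=(e_i\cdot u_j)$ has density proportional to $\det(I-aa^T)^{N/2-O(1)}$. Given $a$, we have $e=au+(I-aa^T)^{1/2}e'$, where $e'$ is a uniform frame orthogonal to $u$. Hence, if $\|a\|<1$ and the Lipschitz constant of $X$ is bounded in $N$,
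$$\frac1N\log\int\exp(NX)\,de\ge\frac12\log\det(I-aa^T)+\frac1N\log\int\exp(NX)\,d(e\mid a)-o(1). \tag{2.3}$$
The same holds for independent uniform unit vectors conditioned on a nonsingular Gram matrix $Q$, with $\det Q$ as the determinant.

### 2.1. The band model

For $0\le t<1-q$, set
$$x(t)=x^q\Big(\frac t{1-q}\Big),\qquad \chi(t)=\int_t^{1-q}x,\qquad \phi(t)=\phi^q\Big(\frac t{1-q}\Big),\qquad S=(1-q)\mathcal S^q.$$
Since $S$ is the set of maximizers of $\phi$, and $\phi'(0)=0$,
$$\phi''(t)=\xi''(q+t)-\chi(t)^{-2},\qquad \phi=\phi'=0\ \text{ and }\ \phi''\le0\ \text{ on }S. \tag{2.4}$$
We can now verify that $\lambda>0$. If $S=\{0\}$, then $\lambda=1$. Under (B) there are two cases.

*The isolated case.* Here $S$ has a smallest positive point $\delta$, and $x=\lambda$ on $[0,\delta)$. If $\lambda$ were zero, $\phi''$ would be strictly increasing on $[0,\delta]$ with integral zero. This contradicts $\phi''(\delta)\le0$.

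*The accumulating case.* Here $S$ accumulates at $0$. By Rolle's theorem, so do the zeros of $\phi''$. At those zeros $\chi(t)=\xi''(q+t)^{-1/2}$, so
$$\chi(0)=\xi''(q)^{-1/2},\qquad \lambda=-\chi'(0+)=\frac{\xi'''(q)}{2\xi''(q)^{3/2}}>0. \tag{2.5}$$

For non-random $m$, let $E(t)$ be the limit of $\max\{h_m(w):w\perp m,\ |w|^2=t\}$. The band mixture of $\nu_q$ at $t/(1-q)$ is $\nu_{q+t}$. Theorems 5 and 10 of [16], applied to $\nu_q$, therefore give
$$E(t)+F_{\rm TAP}(q+t)\le F_{\rm TAP}(q). \tag{2.6}$$
Equality holds exactly when $t/(1-q)$ is multi-samplable for $\nu_q$, and in particular when $t\in S$. Since (2.6) holds for every $q$ and $E\ge0$, the function $F_{\rm TAP}$ is nonincreasing.

### 2.2. From one subspace to all subspaces

The next lemma extends to frames the superconcentration argument of [16, Section 2.1].

**Lemma 6.** *Let $(u,e)$ be a frame of fixed size, split into two parts. Let $X(u,e)$ be a fixed finite linear combination of terms $h_p(v)$, with $|p+v|\le1$, and $\nabla^2h(p)[v,v]$, with $|p|\le1$. In each term, $p$ is a fixed linear combination of the $u_i$ and $v$ is a fixed linear combination of the $e_i$. Let $\Psi(u)$ be either*
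$$\frac1N\log\int\exp(NX(u,e))\,de\qquad\text{or}\qquad\max_eX(u,e),$$
*where $e$ ranges over frames orthogonal to $u$. If $\Psi(u)\ge c-o(1)$ w.h.p. for non-random $u$, then $\min_u\Psi(u)\ge c-o(1)$ w.h.p.*

*Proof.* Constants in this proof depend on $X$. Consider first the free energy. Fix $u$ and write $NX(u,e)=\langle J,a(e)\rangle$, where $J$ is the standard Gaussian disorder. Only degrees $j\ge2$ occur in $X$, so (2.1) gives
$$|\langle a(e),a(e')\rangle|\le CN\sum_{i,j}(e_i\cdot e_j')^2 .$$

The tensor $\nabla_J^k(N\Psi)$ is the $k$-th Gibbs cumulant of $a(e)$. It is a fixed linear combination of Gibbs averages of tensors $a(e^{l_1})\otimes\dots\otimes a(e^{l_k})$, where the $e^l$ are replicas. After averaging over the disorder, each replica is uniform. Writing the squared norm with an independent copy of the disorder and applying Hölder's inequality, we get
$$\|\mathbb E\nabla_J^k(N\Psi)\|^2\le C_k\iint|\langle a(e),a(e')\rangle|^k\,de\,de'\le C_k'.$$
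For every $l$, the Hermite expansion [3, (6.3)] now gives
$$\operatorname{Var}(N\Psi)\le\sum_{1\le k<l}\frac{\|\mathbb E\nabla_J^k(N\Psi)\|^2}{k!}+\frac{\mathbb E\|\nabla_J(N\Psi)\|^2}l\le C_l''+\frac{CN}l .$$
Thus $\operatorname{Var}(N\Psi)=o(N)$, and $\mathbb E\Psi\ge c-o(1)$.

By [13], a convex function of a Gaussian vector lies more than $t>1$ standard deviations below its mean with probability at most $\exp(-c't^2)$, where $c'$ is universal. This extends to countably many coordinates by taking conditional expectations. Hence, for every $\varepsilon>0$, the probability that $\Psi(u)<c-\varepsilon$ decays faster than any exponential in $N$.

Two frames $u,u'$ are related by an orthogonal map within $C|u-u'|$ of the identity, so $\Psi$ is $C$-Lipschitz. A union bound over a net of size $\exp(C_\varepsilon N)$ proves the claim for the free energy.

For $b\ge2$, the maximum differs from $(bN)^{-1}\log\int\exp(bNX)\,de$ by at most $C\log b/b$, uniformly in $u$. Apply the first case to $bX$ and let $b\to\infty$. ∎

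## 3. The upper bound without the linear term

In this section we assume that (P) holds or that $\lambda=1$.

**Proposition 7.** *For $n\ge2$, $r\in[n^{-1/2},2]$ and non-random $m_0$, w.h.p.*
$$\max_{Q\in\mathcal Q_n(K)}\ \max_{|m-m_0|\le r}Y(m,Q)\le\frac1{2\lambda}\log(nr^2)+C .$$

We start with a moment bound.

**Lemma 8.** *For every $n$ there is $\theta>0$ with $1/\theta\le1/\lambda+1/n$ such that, for non-random $m$, $Q\in\mathcal Q_n(K)$ and large $N$,*
$$\mathbb E\exp\{\theta NY(m,Q)\}\le\exp(\theta NC).$$

*Proof.* If $\lambda=1$, then $F_\beta(q)=\eta(1)/2$ and $\mathbb E\exp(NY)=\exp\{\frac N2\sum_{i\ne j}\eta(Q_{ij})\}$. Since $|\eta(t)|\le\eta(1)t^2$, we may take $\theta=1$.

Now assume (P). For a distribution function $y$ on $[0,1]$ and $b>\int_0^1y\eta''$, put $D(t)=b-\int_t^1y\eta''$ and
$$\mathcal P(y,b)=\frac12\Big(\int_0^1\frac{\eta''}D\,dt+b-1-\log b-\int_0^1t\,y\,\eta''\,dt\Big).$$
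This is the other form of the Parisi functional in [18]. We first check that
$$\mathcal P(x^q,b)=F_\beta(q)\qquad\text{for}\qquad b=\int_0^1x^q\eta''+\frac1{\hat x^q(0)}. \tag{3.1}$$

Take $y=x^q$, write $\hat y=\hat x^q$, and let $\hat q$ be the top of the support. Since $(\phi^q)'$ vanishes on the support, integration by parts gives $D=1/\hat y+y\,(\phi^q)'$. Hence $\eta''/D=1/\hat y$ almost everywhere on the support. On each gap of the support in $[0,\hat q]$, the function $y$ is a positive constant and $D'=y\eta''$, so $\eta''/D$ and $1/\hat y$ have equal integrals there. Finally,
$$\int_{\hat q}^1\frac{\eta''}D=\log b+\log(1-\hat q),\qquad b-\int_0^1ty\eta''=\int_0^1D=1+\int_0^1y\eta'.$$
Comparing with (1.2) proves (3.1).

Keep this $b$, and approximate $x^q$ in $L^1$ by a step function $y$. Let $y=y_j$ on $[t_j,t_{j+1})$, where $0=t_0<\dots<t_k=1$ and $0<y_0<\dots<y_{k-1}<1$. We can arrange that
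$$\mathcal P(y,b)\le F_\beta(q)+1/n,\qquad 1/y_0\le1/\lambda+1/n.$$
We take $\theta=y_0$.

Let $(\pi_\alpha)_{\alpha\in\mathbb N^k}$ be the Ruelle cascade with parameters $y_j$. Put $t_{\alpha\alpha'}=t_j$, where $j$ is the length of the common prefix of $\alpha$ and $\alpha'$. Take independent centered Gaussian families $z_1(\alpha),\dots,z_n(\alpha)\in m^\perp$ and $W(\alpha)\in\mathbb R$. Their covariances are $\eta'(t)I$ and $t\eta'(t)-\eta(t)$ respectively, at $t=t_{\alpha\alpha'}$. With independent copies $f^{(l)}$ of $f_m$, define
$$X_1=N\sum_if^{(\alpha_1)}(v_i)+\sqrt{nN}\,W(\alpha),\qquad X_2=\sqrt N\sum_iz_i(\alpha)\cdot v_i,$$
and let $\Lambda_l=\mathbb E\log\sum_\alpha\pi_\alpha\int\exp(X_l)\,dv$.

Both covariances vanish when $\alpha_1\ne\alpha_1'$. Otherwise their difference, divided by $N$, is
$$\sum_{i\ne j}\eta(v_i\cdot v_j')+\sum_i\big[\eta(v_i\cdot v_i')-\eta(t)-\eta'(t)(v_i\cdot v_i'-t)\big].$$
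This is nonnegative, by (P) and the convexity of $\eta$ on $[0,1]$. On the diagonal it equals $\sum_{i\ne j}\eta(Q_{ij})\le C$. Gaussian interpolation therefore gives $\Lambda_1\le\Lambda_2+CN$.

By [11, Theorem 2.9], a cascade average is computed by applying $X\mapsto y_j^{-1}\log\mathbb E_{j+1}\exp(y_jX)$ for $j=k-1,\dots,0$, where $\mathbb E_{j+1}$ integrates the variables of level $j+1$. Thus
$$\Lambda_1=\frac1\theta\log\mathbb E\exp(\theta NY)+nNF_\beta(q)+\frac{nN}2\int_0^1ty\eta''.$$

To bound $\Lambda_2$, diagonalize $Q$, with eigenvalues $\ell_i$. In law, $X_2=\sum_i\sqrt{N\ell_i}\,z_i(\alpha)\cdot e_i$ for a uniform frame $e$. Put $b_i=b\max(\ell_i,1/2)$. Then
$$\sqrt{N\ell_i}\,z_i\cdot e_i\le\frac{|z_i|^2}{2b}+\frac{Nb_i}2\Big(\frac{z_i\cdot e_i}{|z_i|}\Big)^2 .$$
Integrate $e_n,\dots,e_1$ in turn. By Laplace's method, the last term contributes at most $\frac N2(b_i-1-\log b_i)+o(N)$, uniformly in $z_i$. Since $\sum(\ell_i-1)=0$ and $\sum(\ell_i-1)^2\le K$,
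$$\sum_i(b_i-1-\log b_i)\le n(b-1-\log b)+C.$$
The cascade recursion for $|z_i|^2/(2b)$ is a sequence of Gaussian integrals, and gives $\frac{N-1}2\int_0^1\eta''/D$. Altogether,
$$\frac1{\theta N}\log\mathbb E\exp(\theta NY)\le n\big(\mathcal P(y,b)-F_\beta(q)\big)+C\le C+1. \qquad∎$$

*Proof of Proposition 7.* Since $Y$ is Lipschitz in $Q^{1/2}$, a finite net reduces the claim to a single $Q$.

Let $|m'-m|\le n^{-1/2}$, and let $m''$ be the mirror image of $m'$ in the axis through $m$. These points are $O_sm$ and $O_{-s}m$, where $O_s$ is a planar rotation by an angle $s=O(n^{-1/2})$. The function $s\mapsto\sum_if_{O_sm}(O_sv_i)$ has second derivative $O(n)$. By Cauchy–Schwarz,
$$Y(m',Q)+Y(m'',Q)\ge2Y(m,Q)-C .$$
Hence $Y(\cdot,Q)\ge Y(m,Q)-C$ on at least half of the cap of radius $n^{-1/2}$ around $m$.

If $|m-m_0|\le r$, this cap lies in the cap $\mathcal B$ of radius $2r$ around $m_0$. The ratio of their volumes is at most $(Cr\sqrt n)^N$. By Lemma 8 and Markov's inequality, w.h.p. the average of $\exp(\theta NY)$ over $\mathcal B$ is at most $\exp(N(\theta C+1))$. Therefore
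$$Y(m,Q)\le\frac1{2\theta}\log(nr^2)+C$$
for all such $m$. The bound on $1/\theta$ completes the proof. ∎

## 4. Construction of heavy bands: proof of Theorem 4

Assume (B), and fix $0<\varepsilon<1/\lambda$. In the isolated case, let $\delta$ be the smallest positive point of $S$. In the accumulating case, take a positive $\delta\in S$ that is small in terms of $\varepsilon$. Constants in this section may depend on $\varepsilon$. Set
$$A_0=\xi''(q),\quad A_1=\xi''(q+\delta),\quad \chi_0=\chi(0),\quad\chi_1=\chi(\delta),\quad \rho_i=A_i\chi_i+\frac1{\chi_i}.$$
Also put $E=E(\delta)$ and $\Xi(t)=\xi(q+t)-\xi(q)-\xi'(q)t$. We have $0<A_0<A_1$ and $\chi_1<\chi_0$. By (2.4), $A_i\chi_i^2\le1$.

### 4.1. The ground state at radius $\sqrt\delta$

Work in a space of dimension $N-O(1)$. Let $g_j$, $j\ge2$, be independent centered Gaussian processes on its unit sphere, with covariances $(e\cdot e')^j/N$. Write $g_2(e)=G_0[e,e]/\sqrt2$, where $G_0$ is a GOE matrix with off-diagonal variance $1/N$. Put
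$$g=\sum_{j\ge2}a_jg_j,\qquad a_j^2=\frac{\xi^{(j)}(q)\,\delta^j}{j!},\qquad M=\sqrt{A_0}\,G_0.$$
By (2.1), the pair $(g,M)$ has the law of $h_m(\sqrt\delta\,\cdot)$ and $\nabla^2h(m)$ in directions orthogonal to $m$. Let $e$ be a maximizer of $g$. Sums over $j$ are restricted to $a_j>0$.

The zero-temperature Parisi formula [6, 10] expresses $E$ as the minimum of $\frac12\int_0^\delta(\tilde\chi\,\Xi''+1/\tilde\chi)$ over positive, nonincreasing, concave functions $\tilde\chi$. By [16, Proposition 11], $\chi$ is the minimizer. The limiting ground state energy is convex in each $a_j$, and the functional evaluated at $\chi$ is a smooth upper bound that touches it. The energy is therefore differentiable in $a_j$. Since $g_j(e)$ is a subgradient at finite $N$,
$$a_jg_j(e)\longrightarrow E_j:=\frac{\xi^{(j)}(q)}{(j-2)!}\int_0^\delta\chi(t)\,t^{j-2}\,dt\qquad\text{in probability}. \tag{4.1}$$
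The coefficients decay exponentially and $\mathbb E\max|g_j|\le C\sqrt j$, so these limits can be summed. In particular, $E=\sum_jE_j=\int_0^\delta\chi\,\Xi''$.

We need two identities:
$$\sum_jjE_j=\delta\rho_1,\qquad \sum_j\frac{\xi^{(j+1)}(q)}{\xi^{(j)}(q)}E_j=\rho_1-\rho_0. \tag{4.2}$$
Their left sides are
$$\int_0^\delta\chi\,(2\Xi''+t\,\Xi''')=\delta\chi_1A_1+\int_0^\delta(\chi+tx)\,\Xi'',$$
$$\int_0^\delta\chi\,\Xi'''=\chi_1A_1-\chi_0A_0+\int_0^\delta x\,\Xi''.$$
Substitute $\Xi''=\chi^{-2}+\phi''$ on the right. The terms with $\phi''$ vanish after integration by parts, because $\phi'=0$ at the endpoints and on the support of $dx$. The remaining integrands are the derivatives of $t/\chi$ and $1/\chi$. This proves (4.2).

Next we describe the vector $(\rho_0-M)e$. By (4.1) with $j=2$, its component along $e$ converges to
$$\vartheta_\parallel=\rho_0-\frac{2A_0}\delta\int_0^\delta\chi\ \ge\ \frac1{\chi_0}-A_0\chi_0\ \ge\ 0.$$

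**Lemma 9.** *W.h.p., the component of $Me$ orthogonal to $e$ has norm at least $\vartheta_\perp-o(1)$, where*
$$\vartheta_\perp^2=(1-\varepsilon_\delta)\,A_0\Big(1-\frac{\delta A_0}{\Xi'(\delta)}\Big).$$
*In the isolated case $\varepsilon_\delta=0$. In the accumulating case $\varepsilon_\delta\to0$ as $\delta\to0$.*

*Proof.* The point $e$ is a critical point of $g$ on the sphere. By (4.1) and (4.2), its energy and radial derivative converge to $z=(E,\delta\rho_1)$. By the Kac–Rice formula [1, Section 3], the expected number of critical points with such values has exponential rate at most $\Theta$, where
$$2\Theta=1+\log\frac{\delta A_1}{\Xi'(\delta)}-z^T\Sigma^{-1}z+2\Omega\Big(\frac{\rho_1}{\sqrt{A_1}}\Big),\qquad \Sigma=\begin{pmatrix}\Xi(\delta)&\delta\Xi'(\delta)\\ \delta\Xi'(\delta)&\delta\Xi'(\delta)+\delta^2A_1\end{pmatrix}.$$
The matrix $\Sigma$ is invertible because $a_2,a_3>0$. The function $\Omega$ is the logarithmic potential of the semicircle law on $[-2,2]$. It satisfies $\Omega(t)\le t^2/4-1/2$, and $\Omega(y+1/y)=y^2/2-\log y$ for $0<y\le1$.

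We have $z^T\Sigma^{-1}z\ge z_2^2/\Sigma_{22}\ge\rho_1^2/(2A_1)$. Hence $2\Theta\le\log(\delta A_1/\Xi'(\delta))$, which tends to zero with $\delta$.

In the isolated case $\Theta=0$. This is due to Huang and Sellke [9], and we include the short computation. Since $\chi$ is linear on $[0,\delta]$, (2.4) gives
$$\Xi'(\delta)=\frac\delta{\chi_0\chi_1},\qquad E=\lambda\Xi(\delta)+\chi_1\Xi'(\delta)=\int_0^\delta\frac{dt}\chi=\frac1\lambda\log\frac{\chi_0}{\chi_1}. \tag{4.3}$$
It follows that $z=\Sigma\,(\lambda,\chi_1/\delta)^T$, so $z^T\Sigma^{-1}z=\lambda E+A_1\chi_1^2+1$. Taking $y=\sqrt{A_1}\chi_1$ gives $2\Theta=\log(\chi_0/\chi_1)-\lambda E=0$.

At a non-random unit vector $v$, the tangential gradients of the $g_j$ are independent of their values and tangential Hessians. Let $P$ be the projection onto $v^\perp$. The tangential gradient of $a_2g_2$ is $\delta PMv$, with coordinate variance $\delta^2A_0/N$. That of $g$ has coordinate variance $\delta\Xi'(\delta)/N$. Given that the latter vanishes, the coordinates of $PMv$ are thus independent centered Gaussians of variance $\sigma^2/N$, where $\sigma^2=A_0(1-\delta A_0/\Xi'(\delta))$. They are independent of the other variables in the Kac–Rice formula.

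Requiring $|PMv|^2<(1-s)\sigma^2$ therefore multiplies the expected count by at most $\exp(-Ns^2/4+o(N))$. Markov's inequality proves the lemma with $\varepsilon_\delta=2\sqrt{\max(\Theta,0)}$. ∎

### 4.2. The gain in one step

Let $G_1,G_2,\dots$ be further independent GOE matrices, and put $M_i=M+\sqrt{A_1-A_0}\,G_i$. Given real numbers $\alpha,\alpha',\zeta$ and a frame $(e,e',z_1,\dots,z_k)$, write
$$b=\alpha e+\alpha'e',\qquad y_0=b+\sqrt\delta\,e,\qquad y_i=b+\zeta z_i\quad(1\le i\le k). \tag{4.4}$$

**Lemma 10.** *There are constants $\alpha,\alpha',\zeta$ with the following property. For every fixed $k$, w.h.p. the maximizer $e$ extends to a frame such that*
$$(M_i-\rho_1)[y_i,y_i]+(\rho_0-M)[y_0,y_0]\ge\frac1\lambda-\varepsilon,\qquad1\le i\le k. \tag{4.5}$$

*Proof.* Let $e'$ be the direction of the component of $-Me$ orthogonal to $e$, and let $\alpha',\zeta>0$. Choose the $z_i$ successively. Each $z_i$ maximizes $M_i[y_i,y_i]$ over the unit sphere of
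$$V_i=\{e,e',Mb,z_1,\dots,z_{i-1}\}^\perp.$$
Both $b$ and $V_i$ are independent of $G_i$. Thus $G_i[b,b]=o(1)$, and
$$M_i[y_i,y_i]=M[b,b]+2\zeta\sqrt{A_1-A_0}\;z_i\cdot G_ib+\zeta^2M_i[z_i,z_i]+o(1).$$

The projection of $G_ib$ onto $V_i$ is an isotropic Gaussian vector, independent of the compression of $M_i$ to $V_i$. By interlacing, the ordered eigenvalues of this compression are uniformly within $o(1)$ of those of $\sqrt{A_1}$ times a GOE matrix. So we are maximizing a spherical $2$-spin model with a field. The ground state energy of a mixture $c_1t+c_2t^2$ is $\sqrt{c_1+2c_2}$ [6]. Hence
$$(M_i-\rho_1)[y_i,y_i]=(M-\rho_1)[b,b]+2\zeta\sqrt{(A_1-A_0)|b|^2+A_1\zeta^2}-\rho_1\zeta^2+o(1).$$
The supremum over $\zeta$ of the two terms involving $\zeta$ is $(A_1-A_0)\chi_1|b|^2$. If $A_1\chi_1^2<1$, it is attained when $\zeta^2=\chi_1^2\big((A_1-A_0)|b|^2+A_1\zeta^2\big)$. If $A_1\chi_1^2=1$, it is approached as $\zeta\to\infty$. We choose $\zeta$ to come within $\varepsilon/3$ of it.

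Put
$$\Delta=\frac1{\chi_0\chi_1}-A_0>0,\qquad D=\rho_1-(A_1-A_0)\chi_1-\rho_0=(\chi_0-\chi_1)\Delta.$$
By Lemma 9, the left side of (4.5) is at least
$$-D(\alpha^2+\alpha'^2)+2\sqrt\delta\,(\alpha\vartheta_\parallel+\alpha'\vartheta_\perp)+\delta\vartheta_\parallel-\frac\varepsilon3-o(1).$$
Take $(\alpha,\alpha')=\sqrt\delta\,(\vartheta_\parallel,\vartheta_\perp)/D$. The first three terms then sum to
$$\mathcal G=\delta\vartheta_\parallel+\frac{\delta(\vartheta_\parallel^2+\vartheta_\perp^2)}D .$$

In the isolated case, $\chi_0-\chi_1=\lambda\delta$ and $\vartheta_\parallel=\chi_1\Delta$. By (4.3), $\vartheta_\perp^2=A_0\chi_0\chi_1\Delta$. Therefore
$$\lambda\mathcal G=(\chi_0-\chi_1)\chi_1\Delta+\chi_1^2\Delta+A_0\chi_0\chi_1=\chi_0\chi_1(\Delta+A_0)=1 .$$

In the accumulating case, let $\delta\to0$ in $S$. By (2.5),
$$\chi_0-\chi_1\sim\lambda\delta,\qquad \Delta\sim\tfrac12\xi'''(q)\,\delta\sim\vartheta_\perp^2.$$
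Since $\vartheta_\parallel\ge0$, we get $\mathcal G\ge\delta\vartheta_\perp^2/D\to1/\lambda$. So $\mathcal G\ge1/\lambda-\varepsilon/3$ for small $\delta$. ∎

### 4.3. Adding a replica

Let $B=\alpha^2+\alpha'^2$. For large $k$, call $\tau=(\tau_1,\dots,\tau_k)$ a *$k$-simplex* if
$$|\tau_i|^2=t_k:=q+\delta-\frac{B+\zeta^2}k,\qquad \tau_i\cdot\tau_j=q_k:=q-\frac Bk\quad(i\ne j).$$
Write $\bar\tau$ for its barycenter, and define
$$J(\tau)=\sum_{i\le k}h(\tau_i)-k\,h(\bar\tau).$$

**Lemma 11.** *There are $k_0$ and $C$ such that for each $k\ge k_0$ the following holds w.h.p. For every $k$-simplex $\tau$ and every center $m_0$, there is a $(k+1)$-simplex $\tau'$ with*
$$J(\tau')\ge J(\tau)+E+\frac{1/\lambda-\varepsilon}{2k}-Ck^{-3/2},\qquad|(\bar\tau'-\bar\tau)\cdot m_0|\le Ck^{-2}.$$

*Proof.* **The new simplex.** Put $\kappa=(k(k+1))^{-1/2}$ and
$$s_k=|\bar\tau|^2=\bar\tau\cdot\tau_i=q+\frac{\delta-B}k+O(k^{-2}).$$
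By the implicit function theorem, for large $k$ the equations
$$cs_k+\kappa\alpha\sqrt d=q_{k+1},\qquad c^2s_k+d=t_{k+1} \tag{4.6}$$
have a solution $(c,d)=(1,\delta)+O(1/k)$. Set $p=c\bar\tau$ and $p'=(k\bar\tau+p)/(k+1)$.

Let $V$ be a subspace of codimension $2k+3$ that is orthogonal to $m_0$, $\nabla h(p)$, $\nabla h(p')$ and all $\tau_i$ and $\nabla h(\tau_i)$. For a frame $(e,e',z_1,\dots,z_k)$ in $V$, use the notation (4.4) and define
$$\tau_i'=\tau_i+\kappa y_i\quad(i\le k),\qquad\tau_{k+1}'=p+\sqrt d\,e .$$
By (4.6) and the identity $\kappa^2=1/k-1/(k+1)$, this is a $(k+1)$-simplex. With $s=|p|^2$, (4.6) also gives
$$s=q-\frac{|y_0|^2}k+O(k^{-2}),\qquad s+d=q+\delta-\frac{|y_1|^2}k+O(k^{-2}). \tag{4.7}$$
The new barycenter is $\bar\tau'=p'+u$, where $u\in V$. Since $|\sum z_i|=\sqrt k$, we have $(k+1)u=y_0+O(k^{-1/2})$. Also $p'-\bar\tau=O(k^{-2})$, which proves the second assertion.

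**The change in $J$.** All linear Taylor terms in directions of $V$ vanish at $\tau_i$, $p$ and $p'$. Moreover,
$$k\,h(\bar\tau)+h(p)-(k+1)h(p')=O(k^{-2}),$$
because $p'$ is the weighted mean of $\bar\tau$ and $p$, and $|p-\bar\tau|=O(1/k)$. Consequently $J(\tau')-J(\tau)=X+O(k^{-3/2})$, where
$$X=h_p(\sqrt d\,e)+\frac1{2k^2}\sum_{i\le k}\nabla^2h(\tau_i)[y_i,y_i]-\frac1{2k}\nabla^2h(p)[y_0,y_0].$$
The points $\tau_i$ and $p$ are fixed linear combinations of a frame spanning $V^\perp$. By Lemma 6, it is enough to bound the maximum of $X$ from below when $\tau$ and $V\perp\tau$ are non-random.

**The non-random case.** By (2.1), on $V$ we may write
$$h_p(\sqrt d\,e)=\sum_ja_j'g_j(e),\qquad a_j'^2=\frac{\xi^{(j)}(s)\,d^j}{j!},\qquad \nabla^2h(p)=\sqrt{\xi''(s)}\,G_0 .$$
The regression coefficient of $\nabla^2h(\tau_i)$ on $G_0$ is $c_0=\xi''(cs_k)/\sqrt{\xi''(s)}=\sqrt{A_0}+O(1/k)$. The residuals are jointly GOE, with covariance matrix
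$$\big(\xi''(t_k)-\xi''(q_k)\big)I+\big(\xi''(q_k)-c_0^2\big)\mathbf 1\mathbf 1^T.$$
The second coefficient is $O(1/k)$. Taking the square root of this matrix gives
$$\nabla^2h(\tau_i)=c_0G_0+c_1G_i+c_2\sum_{l=1}^kG_l,\qquad c_1=\sqrt{A_1-A_0}+O(1/k),\quad c_2=O(1/k).$$
So w.h.p. $\nabla^2h(\tau_i)-M_i$ and $\nabla^2h(p)-M$ have operator norm $O(k^{-1/2})$. Replacing the Hessians by $M_i$ and $M$ changes $X$ by $O(k^{-3/2})$.

Now take the frame from Lemma 10. By (4.1), $h_p(\sqrt d\,e)$ converges to $\sum_j(a_j'/a_j)E_j$. Since $\log\xi^{(j)}(s)$ is convex in $\log s$,
$$\frac{a_j'}{a_j}\ge1+\log\frac{a_j'}{a_j}\ge1+\frac{q\,\xi^{(j+1)}(q)}{2\xi^{(j)}(q)}\log\frac sq+\frac j2\log\frac d\delta .$$
By (4.2) and (4.7), it follows that
$$\sum_j\frac{a_j'}{a_j}E_j\ge E+\frac{\rho_1-\rho_0}2(s-q)+\frac{\rho_1}2(d-\delta)-O(k^{-2})=E+\frac{\rho_0|y_0|^2-\rho_1|y_1|^2}{2k}-O(k^{-2}).$$
Thus $2k(X-E)$ is at least the average over $i$ of the left side of (4.5), minus $O(k^{-1/2})$. This proves the first assertion. ∎

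### 4.4. Proof of Theorem 4

A *$k$-star* is a tuple $(m,w_1,\dots,w_k)$ of mutually orthogonal vectors with $|m|^2=q$ and $|w_i|^2=\delta$. Its weight is $\Gamma=\sum_ih_m(w_i)$. A star defines a $k$-simplex by
$$\tau_i=\sqrt{q_k/q}\;m+\sqrt{(t_k-q_k)/\delta}\;w_i=m+w_i+O(1/k).$$
Every $k$-simplex arises in this way, since any two are related by an orthogonal map. If $\bar w$ is the average of the $w_i$, then
$$\Gamma=\sum_ih(m+w_i)-k\,h(m+\bar w)+k\,h_m(\bar w),\qquad|\bar w|^2=\delta/k.$$
Hence $\Gamma=J(\tau)+O(1)$.

Let $k_1=\lceil C_1/r^2\rceil$, with $C_1$ large. By repeated use of Lemma 6, w.h.p. every $m_0$ is the center of a star with $\min(k_1,n)$ arms, each satisfying $h_{m_0}(w_i)\ge E-o(1)$.

If $k_1<n$, convert this star to a simplex, apply Lemma 11 for $k=k_1,\dots,n-1$, and convert back. The final barycenter satisfies $\bar\tau\cdot m_0=q+O(1/k_1)$ and $|\bar\tau|^2=q+O(1/n)$. The final center $m$ therefore satisfies $|m-m_0|^2\le C/k_1\le r^2$. The gains form a harmonic sum and the errors are summable, so we obtain an $n$-star with
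$$\Gamma\ge nE+\Big(\frac1{2\lambda}-\varepsilon\Big)\log(nr^2)-C. \tag{4.8}$$
If $k_1\ge n$, then $nr^2\le C$, and the initial star already satisfies (4.8).

It remains to pass to the free energy. Extend the vectors $w_i/\sqrt\delta$ to a frame $u$ of size $2n+1$ in $m^\perp$, so that $m$ and $u$ span a space containing $\nabla h(m)$ and all $\nabla h(m+w_i)$. Apply (2.3) to $Y(m,I)$, conditioning on
$$\sqrt{1-q}\;v_i=w_i+\sqrt{1-q-\delta}\;e_i,$$
where $e$ is a frame orthogonal to $m$ and $u$. The determinant term is $\frac n2\log\frac{1-q-\delta}{1-q}$, and
$$f_m(v_i)=h_m(w_i)+h_{m+w_i}\big(\sqrt{1-q-\delta}\;e_i\big).$$
Integrate $e_n,\dots,e_1$ in turn. By Lemma 6, each integration contributes at least $F_\beta(q+\delta)-o(1)$, whatever the other vectors are. Since (2.6) is an equality at $\delta$,
$$Y(m,I)\ge\Gamma+n\big(F_{\rm TAP}(q+\delta)-F_{\rm TAP}(q)\big)-o(1)=\Gamma-nE-o(1).$$
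Together with (4.8), this proves the theorem. ∎

## 5. General constraints: proofs of Theorem 1 and Corollaries 2 and 3

To separate the linear term, we condition on the overlaps of the replicas with the gradient. Let $u\perp m$ be a unit vector, and let $T=(T_{ij})_{1\le i\le n,\,0\le j\le n}$ have rows of unit norm. Define $Y(m,u,T)$ by the same formula as $Y(m,Q)$, with
$$v_i=T_{i0}\,u+\sum_{j\ge1}T_{ij}e_j,$$
where $e$ is a uniform frame in $\{m,u\}^\perp$. Put $T^0=(0\mid I)$. Let $\mathcal T(K)$ be the set of such matrices with $\|T-T^0\|_F^2\le K$.

**Lemma 12.** *For each $K$ there are $K'$ and $C$, independent of $n$, such that w.h.p. the following hold for all $m$ and $u$.*

*(a) For $Q\in\mathcal Q_n(K)$, $Y(m,Q)$ lies between the minimum and the maximum of $Y(m,u,\cdot)$ over $\mathcal T(K')$. If $\nabla_\perp h(m)$ is a nonnegative multiple of $u$, the same is true of $\mathcal R(m,Q)$, up to $o(1)$.*

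*(b) For $T\in\mathcal T(K)$, we have $Y(m,u,T)\le\max_{Q\in\mathcal Q_n(K')}Y(m,Q)+C$.*

*(c) For $T,T'\in\mathcal T(K)$, there is $T''\in\mathcal T(9K)$ with*
$$Y(m,u,T')+Y(m,u,T'')\ge2Y(m,u,T)-C.$$

*Proof.* (a) Conditioning on $a=(v_i\cdot u)_{i\le n}$ gives the tuple defined by $T=(a\mid(Q-aa^T)^{1/2})$. We have $|a|^2\le\|Q\|\le1+\sqrt K$ and
$$\|(Q-aa^T)^{1/2}-I\|_F\le\|Q-aa^T-I\|_F\le1+2\sqrt K.$$
So $T\in\mathcal T(K')$, and $\exp(NY(m,Q))$ is an average of $\exp(NY(m,u,T))$.

In $\widetilde F$, the linear term contributes the factor $\exp(N\omega(m)\sum_ia_i)$, which depends only on $a$. The vector $\sum_iv_i$ is uniform on a sphere of radius $L(Q)$, so this factor has mean $\exp\{N\psi(L(Q)\omega(m))+o(N)\}$. Hence $\exp(N\mathcal R+o(N))$ is also an average of $\exp(NY(m,u,T))$, under a tilted law of $a$.

(b) Add a vector $e_0$ to the frame, and put $v_i^\pm=(v_i\pm T_{i0}e_0)/\sqrt{1+T_{i0}^2}$. The tuples $v^+$ and $v^-$ have the same law. By (2.2) and Cauchy–Schwarz, replacing $v$ by $v^+$ lowers $Y$ by at most $C\sum_iT_{i0}^2\le CK$.

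The tuple $v^+$ is the image of the frame $((u+e_0)/\sqrt2,e_1,\dots,e_n)$ under a matrix $\hat T$ with unit rows and $\|\hat T-T\|_F\le C$. This frame is a uniform frame in $m^\perp$, conditioned on having inner products $(2^{-1/2},0,\dots,0)$ with $u$. By (2.3), removing the conditioning costs at most $\frac12\log2+o(1)$. The result is $Y(m,\hat T\hat T^T)$, and $\hat T\hat T^T\in\mathcal Q_n(K')$.

(c) Reflect each row, setting $T_i''=2(T_i\cdot T_i')T_i-T_i'$. Then $\|T''-T\|_F=\|T'-T\|_F\le2\sqrt K$. The corresponding vectors $v_i',v_i,v_i''$ are equally spaced on a great circle. Apply (2.2) and Cauchy–Schwarz. ∎

*Proof of Theorem 1.* Write $U=\frac1{2\lambda}\log(nr^2)$. By Proposition 7 and Lemma 12(b), for each fixed $K_1$, w.h.p.
$$Y(m,u,T)\le U+C\qquad\text{for all }|m-m_0|\le r,\text{ all }u,\text{ and all }T\in\mathcal T(K_1). \tag{5.1}$$
With Lemma 12(a), this gives the upper bound in (1.4).

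To prove (1.5), take $m$ from Theorem 4, and let $u$ be the direction of $\nabla_\perp h(m)$. By (a), some $T\in\mathcal T(K')$ satisfies
$$Y(m,u,T)\ge U-\varepsilon\log(nr^2)-C.$$
By (c) and (5.1), *every* $T'\in\mathcal T(K')$ then satisfies
$$Y(m,u,T')\ge U-2\varepsilon\log(nr^2)-C .$$
Another use of (a) gives (1.5), after renaming $\varepsilon$.

Finally, we bound the minimum. First let $m$ and $u$ be non-random. Integrating one replica at a time and using Lemma 6 gives $Y(m,u,T^0)\ge-o(1)$. By (c) and (5.1) with $r=n^{-1/2}$, it follows that w.h.p. $Y(m,u,T)\ge-C$ for all $T\in\mathcal T(K')$.

To make this uniform, write $\sqrt{1-q}\,v_i=a_iu+z_i$ with $z_i\perp u$, and put $p_i=m+a_iu$. Then
$$f_m(v_i)=h_{p_i}(z_i)+h_m(a_iu)+\big(\nabla h(p_i)-\nabla h(m)\big)\cdot z_i .$$
The sum over $i$ of the last two terms is
$$\nabla^2h(m)\Big[u,\sum_ia_iz_i\Big]+O(|a|^2)=O(1),$$
because $|\sum_ia_iz_i|\le|a|\,\|T\|\le C$. So $Y(m,u,T)+nF_\beta(q)$ is within a constant of the free energy of $\sum_ih_{p_i}(z_i)$, to which Lemma 6 applies. A finite net in $T$ now shows that w.h.p. $Y(m,u,T)\ge-C$ for all $m$, $u$ and $T\in\mathcal T(K')$. Part (a) completes the proof. ∎

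*Proof of Corollaries 2 and 3.* By Theorem 1 with $r=n^{-1/2}$, $|\mathcal R|\le C$ w.h.p. at a non-random center. At such a center $\widetilde F$ concentrates around its mean. Hence, with $L=L(Q)$, w.h.p. and uniformly in $m$,
$$n\big(\widetilde F(m,Q)-\mathbb E\widetilde F(m,Q)\big)=\psi(L\omega(m))-\psi(L\omega_0)+\mathcal R(m,Q)+O(1). \tag{5.2}$$
The function $\omega$ is bounded and Lipschitz. It vanishes at the maximizer $m_\star$ of $h$ on $|m|^2=q$.

For $Q=I$ we have $L=\sqrt n$. Corollary 2 follows from (1.3), (1.4) and (5.2), using $m_\star$ for the lower bound. For $Q=Q^\triangle$ we have $L=0$, which gives the upper bound in Corollary 3.

For the lower bound in Corollary 3, suppose first that $\psi(L\omega_0)\ge\lambda^{-1}\log n$. At $m_\star$, the right side of (5.2) is then at most $-\frac1{2\lambda}\log n+C$.

Otherwise $L\le C\log n$. Take $r=1/\log n$ and a non-random $m_0$. Since $\psi$ is $1$-Lipschitz, $\psi(L\omega(m))-\psi(L\omega_0)=O(1)$ for $|m-m_0|\le r$. The claim follows from (1.5). ∎

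## 6. The level of pure states: proof of Theorem 5

Every point of $\mathcal S^q$ is multi-samplable for $\nu_q$, so the hypothesis gives $\mathcal S^q=\{0\}$ and $\lambda=1$. Theorem 1 then supplies the bound $\mathcal R\ge-C$. By Lemma 12(a) and (b), it remains to show that for every $K$, w.h.p. $Y(m,Q)\le C$ for all $m$ and all $Q\in\mathcal Q_n(K)$. We will see that every band has only boundedly many exceptional directions.

**Step 1: a margin in (2.6).** As $t\to0$, the quadratic term dominates, so $E(t)=\sqrt{\xi''(q)}\,t+O(t^{3/2})$. The annealed bound
$$F_{\rm TAP}(s)\le\tfrac12\log(1-s)+\tfrac12\big(\xi(1)-\xi(s)-(1-s)\xi'(s)\big)$$
is an equality at $s=q$. The derivative of its right side there is $-\frac12\big(\frac1{1-q}+(1-q)\xi''(q)\big)$. By the strict Plefka condition, this is less than $-\sqrt{\xi''(q)}$.

For $t>0$, the inequality (2.6) is strict. Its left side is continuous and tends to $-\infty$ as $t\to1-q$. So there is $c>0$ with
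$$E(t)+F_{\rm TAP}(q+t)\le F_{\rm TAP}(q)-2ct,\qquad0\le t<1-q. \tag{6.1}$$

**Step 2: the exceptional directions.** For a unit vector $v\perp m$, put
$$W(m,v)=\sup_{0<t<1-q}\frac{h_m(\sqrt t\,v)-E(t)}t .$$
The function $h_m(\sqrt t\,v)/t$ is $C$-Lipschitz in $(m,v,\sqrt t)$. Hence $\max_vW(m,v)\to0$ in probability for non-random $m$.

The maximum of $\sum_{i\le d}W(m,v_i)$ over frames is the supremum of a Gaussian process with variances at most $Cd/N$. By Gaussian concentration, it exceeds $cd/2$ with probability at most $\exp(-c'dN)$. It is also $Cd$-Lipschitz in $m$, so a net of size $\exp(CN)$ suffices, with $C$ independent of $d$. For a large constant $d$, w.h.p. this maximum is therefore less than $cd$ for all $m$.

Let $V=V(m)$ be the span of a maximal frame of vectors with $W(m,v)>c$. Then $\dim V<d$, and $W(m,v)\le c$ for $v\perp V$. Write $w\in m^\perp$ as $w=a+z$, with $a=P_Vw$. Using (6.1), the bound $|\nabla h_m(w)|\le C|w|$ and the monotonicity of $F_{\rm TAP}$, we get
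$$h_m(w)+F_{\rm TAP}(q+|w|^2)\le F_{\rm TAP}(q)-c|z|^2+C|a|(|a|+|z|)\le F_{\rm TAP}(q)+C'|a|^2 .$$
Thus $\tilde h(w)=h_m(w)-C'|P_Vw|^2$ satisfies
$$\tilde h(w)+F_{\rm TAP}(q+|w|^2)\le F_{\rm TAP}(q). \tag{6.2}$$

**Step 3: one replica.** Let $Z=\int\exp\{N\tilde h(z)\}\,dz$, where $z$ is uniform on the sphere of radius $\sqrt{1-q}$ in $m^\perp$. We claim that w.h.p., uniformly in $m$,
$$\tfrac1N\log Z\le F_\beta(q)+o(1). \tag{6.3}$$
We use the Ramsey argument of [16, Section 4]. Pei [14] uses it in a similar way for Ising spins.

Let $k\to\infty$ slowly with $N$. By Ramsey's theorem and exchangeability, there is $t$ such that, with Gibbs probability $\exp(-o(N))$, $2k$ samples have all pairwise inner products within $1/k$ of $t$. Fix the first $k$ samples so that the conditional probability is still $\exp(-o(N))$, and let $w$ be their average.

On this event, the remaining samples $z_1,\dots,z_k$ have average $w+o(1)$. The points $m+z_i$ satisfy the constraints in (1.1) for the center $m+w$, with tolerances $O(1/k)$. Since $\tilde h(z)-h(m+z)$ is concave and Lipschitz in $z$,
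$$\frac1k\sum_i\tilde h(z_i)\le\tilde h(w)+\frac1k\sum_i\big(h(m+z_i)-h(m+w)\big)+o(1).$$

Now integrate over these samples, and thicken the band of $m$ slightly. The thickened band has volume $(1-q)^{N/2+o(N)}$. We find that $\frac1N\log Z+\frac12\log(1-q)$ is at most $\tilde h(w)+o(1)$ plus the value of (1.1) at $m+w$ with $k$ replicas.

Since $\frac1N\log Z$ is bounded below, the band of $m+w$ cannot have too small a volume. This keeps $|m+w|$ bounded away from $1$. Uniform concentration therefore replaces (1.1) by $F_{\rm TAP}(q+|w|^2)+o(1)$, and (6.2) gives (6.3).

**Step 4: $n$ replicas.** A tuple with Gram matrix $Q$ satisfies $\sum_i|P_Vv_i|^2\le d\|Q\|\le C$. Hence replacing $h_m$ by $\tilde h$ changes $Y(m,Q)$ by at most a constant. By (6.3) and the Gram matrix version of (2.3),
$$Y(m,Q)\le C-\tfrac12\log\det Q .$$
If $Q\succeq I/4$, then $-\log\det Q\le C\|Q-I\|_F^2$, because $\operatorname{tr}Q=n$. This proves the bound for such $Q$.

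For general $Q$, let $\Pi$ be its spectral projection onto the eigenvalues below $1/2$. Its rank is at most $4K$. Take a uniform frame $e'$ orthogonal to $m$ and to the tuple, and put
$$v_i^\pm=\frac{v_i\pm\sum_j\Pi_{ij}e_j'}{\sqrt{1+\Pi_{ii}}}.$$
Both tuples have the same Gram matrix $Q'$, with $Q'\succeq I/4$ and $Q'\in\mathcal Q_n(9K)$. By (2.2) and Cauchy–Schwarz,
$$Y(m,Q)\le Y(m,Q')+C\operatorname{tr}\Pi\le C .$$
This completes the proof. ∎
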